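# Quantum Enumeration Speedups beyond Product Advice

Claude

*Autonomous unpublished manuscript*

### The Exact Asymptotic Guessing-Moment Exponent under Random Local Leakage

**Abstract.** An attacker who tests keys in order of posterior probability needs $\mathbb E[G]$ classical queries or $\Theta(\mathbb E[\sqrt G])$ quantum queries on average, where $G$ is the rank of the true key. For product posteriors both moments can be computed. Leakage from intermediate values of a cipher produces a posterior on a factor graph with cycles, where those methods do not apply.

We determine the growth rate of both moments for a random model of such leakage. A uniform $m$-bit key is observed $\lfloor\gamma m\rfloor$ times. Each observation sends $k$ random key bits, flipped by public random signs, through an *arbitrary* fixed channel. Per-bit advice may be added if it satisfies a positivity condition, which holds for Gaussian and erasure leakage but fails for a single noisy binary read. For fixed $k,\gamma$ and every $\rho\in(0,1]$, we prove that $m^{-1}\ln\mathbb E[G^\rho]$ converges to the maximum of an explicit functional of one binary-input channel. The expectation includes the random positions and signs. No convexity assumption on the leakage channel is needed.

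As an application, noisy parity leakage gives arbitrarily large speedup exponents while the classical cost exponent stays bounded away from zero. This is impossible for bitwise product advice.

## 1 Introduction

After a side-channel measurement, an attacker holds a posterior on the key space and a predicate that recognizes the key. Let $G$ be the position of the true key in order of decreasing posterior probability. The optimal expected number of classical queries is $\mathbb E[G]$. Montanaro [16] showed that the optimal expected number of quantum queries is $\Theta(\mathbb E[\sqrt G])$. The *speedup exponent* $\ln\mathbb E[G]/\ln\mathbb E[\sqrt G]$ is at least $2$ and can be considerably larger.

For product posteriors this exponent is well understood. Bashiri, Glaser, May and Nowakowski [4] bounded it through Rényi entropies. Schubert, Paskarbeit, Kramer, Seifert and Margraf [19] showed how to compute it at finite size.

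Soft analytical side-channel attacks [22] fall outside this theory. They combine leakage from many intermediate values, each depending on several key bits, and these dependencies overlap. To treat such an attack, Schubert et al. fit a product model to the reported ranks. They note that the resulting exponent belongs to the fitted model and that the true posterior is unknown. We ask what the exponent of a dependent posterior actually is.

The difficulty lies on the quantum side. Arıkan's inequality [3] turns $\mathbb E[G^\rho]$ into the $(1+\rho)$-th moment of a partition function. The classical cost is a second moment, which expands into a sum over pairs of keys. The quantum cost is a moment of order $3/2$ and has no such expansion.

We solve the problem asymptotically for *random local leakage*. Each observation reads a bounded number of uniformly random key positions, flips them by public random signs, and reveals an arbitrary noisy function of the result. Theorem 3.1 gives the growth rate of $\mathbb E[G^\rho]$ for all $\rho\in(0,1]$, with or without positive per-bit advice.

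The usual interpolation proofs for sparse graphs remove the observations one at a time, and they need a convexity property of the leakage channel. We keep the observations and cut the *key bits* apart. The convexity is then required of a single bit with a Poisson number of neighbours. For moments of order between $1$ and $2$, it follows from a Fourier identity with a positive kernel.

**Contributions and roadmap.** Section 2 fixes the model, and Section 3 states the formula. Section 4 gives the Fourier reduction and rewrites the formula as a sum of an energy and an entropy. Section 5 proves the formula by a replacement argument that yields both bounds at once. Section 6 shows how to evaluate it, and Section 7 gives applications. The proofs of three lemmas are in the appendices.

**Related work.** Guessing exponents are known for some dependent sources, including Markov chains [13] and noise conditioned on a dense random syndrome [21].

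For sparse random factor graphs, rigorous work has concentrated on the Shannon entropy, which does not determine the guessing moments. Abbe and Montanari [1] proved that its limit exists under a convexity hypothesis on the channel. Coja-Oghlan, Krzakala, Perkins and Zdeborová [6] proved the cavity formula under such a hypothesis.

In dense inference models, convexity on the side of the variables gives a Hopf-type formula for general interactions (Chen, Mourrat and Xia [5]). Our formula has the same shape. In sparse models this convexity fails in general [12], as does the corresponding formula [7]. Lemma 4.1 recovers it for bits with random signs.

Talagrand [20] treated real moments of dense spin-glass partition functions rigorously. For diluted spin glasses and sparse-graph codes, such moments were studied by the non-rigorous replica method [11, 17]. Our formula is of the replica-symmetric form used there. We know of no earlier proof of such a formula for non-integer moments above one with general sparse interactions.

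We borrow several tools: interpolation [8, 10], adding a few factors to a common base system [2], decorrelation by a small perturbation [6, 15], and the calculus of symmetric channels with its Fourier transform [18].

## 2 Setup and the speedup exponent

**The guessing problem.** The key $X$ is uniform on $\{\pm1\}^m$. The attacker's view $O$ has two parts.

* *Advice.* Every bit $X_i$ is sent independently through a symmetric binary-input channel $A$. This channel may be useless, in which case there is no advice.
* *Observations.* There are $M=\lfloor\gamma m\rfloor$ of them, independent given $X$. Each consists of independent uniform indices $i_1,\dots,i_k\in[m]$, independent uniform signs $w_1,\dots,w_k$, and an output
$$y\sim W(\,\cdot\mid w_1X_{i_1},\dots,w_kX_{i_k}).$$
The indices and signs are public. We call the $k$ inputs of an observation its *slots*.

Here $W$ is any channel on $\{\pm1\}^k$, with densities $W(y|z)$ relative to a $\sigma$-finite measure. It may be noiseless or have continuous output. It may also ignore some inputs, or choose among several leakage functions at random and announce its choice.

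**Cost model and the exponent.** Let $G$ be the rank of $X$ under the posterior given $O$, and put $f_m(\rho)=\ln\mathbb E[G^\rho]$. The expectation is over the key and the entire view, including indices and signs.

Let $T_C$ and $T_Q$ be the optimal expected numbers of classical and quantum predicate queries for recovering $X$ with certainty. Other computation is free. Then $T_C=\mathbb E[G]$. Applying [16, Propositions 2.1 and 2.4] to each posterior gives
$$0.206\,\mathbb E[\sqrt G]-1\le T_Q\le 8.6\,\mathbb E[\sqrt G].\tag{1}$$
We study $s=\lim_{m\to\infty}f_m(1)/f_m(\tfrac12)$.

**Information-theoretic quantities.** Fix $\rho\in(0,1]$ and put $a=1+\rho$. Arimoto's conditional Rényi entropy is defined by
$$e^{\rho H_{1/a}(X|O)}=\int\Big(\sum_xP(x,o)^{1/a}\Big)^a\,do.$$
Arıkan's inequality [3] states that
$$0\le \rho H_{1/a}(X|O)-f_m(\rho)\le\rho\ln(1+m\ln2).\tag{2}$$
Logarithms are natural, $h$ is the binary entropy, and $\bar p=1-p$.

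We identify a symmetric channel with the law of its posterior error probability $p\in[0,\frac12]$. Thus $\delta_p$ is the binary symmetric channel with crossover probability $p$. For a finite measure $\sigma$ on $[0,\frac12]$, write $|\sigma|$ for its mass and set
$$\hat\sigma(\omega)=\int 2\sqrt{p\bar p}\,\cos\!\big(\omega\ln(\bar p/p)\big)\,\sigma(dp),\qquad\omega\in\mathbb R.$$
We call $\sigma$ *positive* if $\hat\sigma\ge0$ everywhere.

**Standing assumptions.**

(i) The parameters $k\ge1$, $\gamma>0$, $W$ and $A$ are fixed as $m\to\infty$.

(ii) The advice channel $A$ is positive.

Assumption (ii) holds in each of the following cases.

| advice | $\hat A(\omega)$ |
|---|---|
| none | $1$ |
| erasure with probability $\epsilon$ | $\epsilon$ |
| additive Gaussian noise of variance $v$ | $e^{-(1+4\omega^2)/(2v)}$ |
| two independent reads through a symmetric channel $V$ | $\hat V(\omega)^2$ |

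It is preserved under mixing and combining channels. It fails for a single read through $\delta_p$ with $0<p<\frac12$.

## 3 The variational formula

**Weights and types.** A *weight* is a pair $\ell=(\ell_+,\ell_-)$ of nonnegative functions on a $\sigma$-finite measure space. We require that $\int\ell_+^a<\infty$ and that the image measure of $\ell$ is invariant under swapping the two entries.

The *type* of $\ell$ is a finite measure $\sigma$ on $[0,\frac12]$. It is the image of the measure with density $\frac12(\ell_+^a+\ell_-^a)$ under the map $p=\min(\ell_+^a,\ell_-^a)/(\ell_+^a+\ell_-^a)$. If $F$ is homogeneous of degree $a$, then
$$\int F(\ell)=\int\big[F(\bar p^{1/a},p^{1/a})+F(p^{1/a},\bar p^{1/a})\big]\,\sigma(dp).$$
All our integrands are of this kind, so only types matter. For a symmetric channel $V$, the weight $\ell_z=V(y|z)^{1/a}$ has type $V$.

Let $\mathcal M$ be the set of all finite measures on $[0,\frac12]$, with the weak topology. The product $\sigma\tau$ is the type of the entrywise product of independent weights. For channels, it means observing a bit through both. It is bilinear with unit $\delta_{1/2}$, and $|\sigma\tau|=|\sigma||\tau|$. We write $e^\nu=\sum_d\nu^d/d!$.

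**One bit and one observation.** For independent weights $\ell,\ell^1,\dots,\ell^k$ of types $\sigma,\pi_1,\dots,\pi_k$, define
$$g(\sigma)=\tfrac12\int(\ell_++\ell_-)^a,\qquad
\Xi(\pi_1,\dots,\pi_k)=2^{-k}\int\Big(\sum_{z\in\{\pm1\}^k}W(y|z)^{1/a}\prod_l\ell^l_{z_l}\Big)^a.$$
The second integral includes $y$. Write $\Xi(\pi)$ when all $k$ types equal $\pi$. We have $|\sigma|\le g(\sigma)\le2|\sigma|$, and we call $\pi$ *normalized* if $g(\pi)=1$.

Every probability vector $\mu$ on $\{\pm1\}^k$ satisfies
$$2^{-k}\le\sum_z\mu(z)^a\le\int\Big(\sum_z\mu(z)W(y|z)^{1/a}\Big)^a dy\le1,\tag{3}$$
by superadditivity and convexity of $t^a$. In particular, $2^{-k}\le\Xi\le1$ on normalized types.

The *message* to slot $l$ is the weight
$$x\longmapsto 2^{-(k-1)/a}\sum_{z:\,z_l=wx}W(y|z)^{1/a}\prod_{l'\ne l}\ell^{l'}_{z_{l'}},$$
where the uniform sign $w$ ensures swap invariance. Its type $\mathsf m_l$ satisfies
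$$\Xi(\pi_1,\dots,\pi_k)=g(\pi_l\mathsf m_l).\tag{4}$$
Let $\mathsf m(\pi)=\frac1k\sum_l\mathsf m_l$, with all other slots of type $\pi$.

**The functional.** For $\nu\in\mathcal M$ and normalized $\pi$, put
$$\Psi(\nu)=\ln g(Ae^\nu),\qquad
\Pi(\nu)=\frac{Ae^\nu}{g(Ae^\nu)},\qquad
\mathsf N(\pi)=\frac{k\gamma\,\mathsf m(\pi)}{\Xi(\pi)}.$$
The maps $\Pi$ and $\mathsf N$ are the two half-steps of belief-propagation density evolution, reweighted for the $a$-th moment. By (4), $g(\pi\,\mathsf N(\pi))=k\gamma$. Since $|\pi|\ge\frac12$, this gives
$$|\mathsf N(\pi)|\le2k\gamma.\tag{5}$$
Finally, set
$$\mathcal P_\rho(\nu)=\gamma\ln\Xi(\Pi(\nu))+\Psi(\nu)-g\big(\Pi(\nu)\,\nu\big).$$

**Theorem 3.1 (guessing exponents).** *Under the standing assumptions, for every $\rho\in(0,1]$,*
$$\boxed{\ \Phi(\rho):=\lim_{m\to\infty}\frac1m\ln\mathbb E[G^\rho]=\max_{\nu\in\mathcal M}\mathcal P_\rho(\nu).\ }$$
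*Some maximizer has $|\nu|\le2k\gamma$. For $\rho<1$ it can also be chosen to satisfy $\nu=\mathsf N(\Pi(\nu))$.*

*If $A\ne\delta_0$, so that the advice does not reveal the key, then $\Phi(\rho)>0$ and*
$$\lim_{m\to\infty}\frac{\ln T_C}{\ln T_Q}=s=\frac{\Phi(1)}{\Phi(1/2)}.$$

The functional can be written in terms of entropies. Let $\nu=\lambda V$ with $V$ a channel. Let $U=e^{-\lambda}Ae^\nu$, which consists of the advice and a Poisson($\lambda$) number of reads through $V$. Write $H(U)$ for the Arimoto entropy of a uniform bit seen through $U$. Write $H_W(U)$ for that of $k$ uniform bits seen jointly through $W$ and individually through $U$. Then
$$\mathcal P_\rho(\lambda V)=\rho H(U)-\rho\gamma\big[kH(U)-H_W(U)\big]+\lambda\big(1-e^{-\rho[H(U)-H(UV)]}\big).$$
Only entropies of at most $k$ bits occur. At $\gamma=\lambda=0$ this is Arıkan's exponent for product advice.

## 4 The Fourier reduction

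Adjoin a point $*$ to $\mathbb R$ and set $\hat\sigma(*)=|\sigma|$. For real $\omega$,
$$\hat\sigma(\omega)=\int(\ell_+\ell_-)^{a/2}(\ell_+/\ell_-)^{ia\omega},$$
with integrand $0$ where $\ell_+\ell_-=0$. Hence $\widehat{\sigma\tau}=\hat\sigma\hat\tau$ and $|\hat\sigma|\le|\sigma|$ on $\mathbb R\cup\{*\}$.

**Lemma 4.1 (positive kernel).** *There is a nonnegative measure $\kappa$ on $\mathbb R\cup\{*\}$, with $\kappa(\{*\})=1$ and $\kappa(\mathbb R)=2^\rho-1$, such that*
$$g(\sigma)=\int\hat\sigma\,d\kappa\qquad\text{for all }\sigma\in\mathcal M.$$
*If $\rho<1$ and $\hat\sigma=\hat\tau$ holds $\kappa$-almost everywhere, then $\sigma=\tau$.*

The proof is in Appendix A. The lemma gives $\Psi(\nu)=\ln\int\hat A\,e^{\hat\nu}\,d\kappa$. Since $\hat A\ge0$, this is an ordinary log-partition function, and so it is convex in $\nu$.

Let $\mathcal C$ be the set of normalized positive types. It is convex and compact, and it contains every $\Pi(\nu)$. For $\pi\in\mathcal C$, the measure $P_\pi=\hat\pi\,\kappa$ is a probability measure. Define
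$$\mathcal H(\pi)=-\int\hat\pi\ln\frac{\hat\pi}{\hat A}\,d\kappa\ \in[-\infty,\infty),\qquad
\mathcal F(\pi)=\gamma\ln\Xi(\pi)+\mathcal H(\pi).$$
The transform of $\Pi(\nu)$ is $\hat Ae^{\hat\nu-\Psi(\nu)}$, and $g(\pi\nu)=\int\hat\nu\,dP_\pi$. Therefore
$$\mathcal H(\pi)+g(\pi\nu)=\Psi(\nu)-\mathrm{KL}\big(P_\pi\,\|\,P_{\Pi(\nu)}\big).\tag{6}$$
In particular, $\mathcal P_\rho(\nu)=\mathcal F(\Pi(\nu))$.

**Lemma 4.2 (the maximizer).** *The function $\mathcal F$ attains its maximum on $\mathcal C$ at some $\pi^*$. With $\nu^*=\mathsf N(\pi^*)$,*
$$\mathcal F(\pi^*)=\mathcal P_\rho(\nu^*)=\max_{\mathcal M}\mathcal P_\rho.$$
*If $\rho<1$, then $\Pi(\nu^*)=\pi^*$.*

*Proof.* The function $\Xi$ is continuous, since it integrates a continuous function against $\pi^{\otimes k}$. The function $\mathcal H$ is concave. It is upper semicontinuous by Fatou's lemma, applied to the nonnegative integrand $\hat\pi\ln(\hat\pi/\hat A)-\hat\pi+\hat A$. So a maximizer $\pi^*$ exists. The maximum is finite because $\mathcal F(\Pi(0))$ is.

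Put $\pi'=\Pi(\nu^*)$ and move from $\pi^*$ towards $\pi'$ along a segment. By (4), the initial derivative of $\gamma\ln\Xi$ is $g(\pi'\nu^*)-g(\pi^*\nu^*)$. Maximality of $\pi^*$, concavity of $\mathcal H$ and (6) give
$$0\ge\big[\mathcal H(\pi')+g(\pi'\nu^*)\big]-\big[\mathcal H(\pi^*)+g(\pi^*\nu^*)\big]=\mathrm{KL}(P_{\pi^*}\|P_{\pi'}).$$
Thus $P_{\pi^*}=P_{\pi'}$. It follows that $\mathcal H(\pi^*)=\mathcal H(\pi')$ and that $g(\pi^*\sigma)=g(\pi'\sigma)$ for every $\sigma$. Changing one slot at a time in (4) gives $\Xi(\pi^*)=\Xi(\pi')$.

Hence $\mathcal F(\pi^*)=\mathcal P_\rho(\nu^*)$. Every other $\nu$ has $\mathcal P_\rho(\nu)=\mathcal F(\Pi(\nu))\le\mathcal F(\pi^*)$. The last claim follows from Lemma 4.1. ∎

**Lemma 4.3 (finitely many labels).** *For every $\varepsilon>0$ there is a finite set $\mathcal L\subset\mathcal C$, containing $\pi^*$ and with $\mathcal H$ finite on $\mathcal L$, such that for all $n\ge1$ and $|\nu|\le2k\gamma$,*
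$$e^{-n\varepsilon}e^{n\Psi(\nu)}\le\sum_{\pi\in\mathcal L}e^{n[\mathcal H(\pi)+g(\pi\nu)]}\le|\mathcal L|\,e^{n\Psi(\nu)}.\tag{7}$$

*Proof.* The upper bound follows from (6). For fixed $\nu_0$, the function
$$\nu\longmapsto\Psi(\nu)-\mathcal H(\Pi(\nu_0))-g(\Pi(\nu_0)\nu)$$
is continuous by dominated convergence, and it vanishes at $\nu_0$. The open sets on which these functions are below $\varepsilon$ cover the compact set $\{|\nu|\le2k\gamma\}$. Let $\mathcal L$ consist of $\pi^*$ and the types $\Pi(\nu_0)$ of a finite subcover. ∎

## 5 Cutting the key bits

Observations interact only because they share key bits. To *cut* a bit is to give a private copy of it to every slot that reads it. When all bits are cut, the observations are independent. Inequality (7) will measure the cost of cutting $n$ bits at once.

### 5.1 The interpolating systems

Fix $\varepsilon$, a set $\mathcal L$ from Lemma 4.3, and an integer $L$. Partition $[m]$ into $r=\lceil m/L\rceil$ blocks $B_1,\dots,B_r$ of size at most $L$. For $0\le t\le r$ and $\eta\ge0$, *system $t$* has the following variables and factors.

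* The blocks $B_1,\dots,B_t$ are *whole*. Each index $i$ in them has one variable $x_i$, with factor $2^{-1/a}\ell^i_{x_i}e^{\sqrt\eta\,\xi_ix_i}$. The $\ell^i$ are independent weights of type $A$, and the $\xi_i$ are independent standard Gaussians.
* Each block $B_b$ with $b>t$ is *cut* and has a label $\pi_b\in\mathcal L$. Every slot whose index lies in $B_b$ reads its own private variable $z$. This variable has factor $2^{-1/a}\ell_z$, for an independent weight $\ell$ of type $\pi_b$.
* Each of the $M$ observations has factor $W(y|\cdot)^{1/a}$, evaluated at the signed variables that its slots read.

Let $Z$ be the product of all factors, summed over all variables. Put
$$Y_t(\eta)=\sum_{\pi_{t+1},\dots,\pi_r\in\mathcal L}\exp\Big(\sum_{b>t}|B_b|\,\mathcal H(\pi_b)\Big)\ \mathbb E\!\int Z^a.$$
The expectation is over indices, signs and Gaussians. The integral is over outputs and weights.

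When all blocks are whole, we recover the original problem:
$$\ln Y_r(0)=\rho H_{1/a}(X|O).\tag{8}$$
When all blocks are cut, each observation contributes $\Xi(\bar\pi)$, where $\bar\pi=\sum_b|B_b|\pi_b/m\in\mathcal C$. Hence $Y_0$ does not depend on $\eta$, and
$$m\mathcal F(\pi^*)\le\ln Y_0\le m\mathcal F(\pi^*)+r\ln|\mathcal L|+k\ln2.\tag{9}$$
For the lower bound, keep only the term with all labels equal to $\pi^*$. For the upper bound, concavity gives $\sum_b|B_b|\mathcal H(\pi_b)\le m\mathcal H(\bar\pi)$. The term $k\ln 2$ accounts for rounding $\gamma m$.

### 5.2 Decorrelation

The Gaussian factors make a few randomly chosen bits nearly independent. We need this under the measure tilted by $Z^a$, because atypical views may dominate the guessing moments.

Let $I\subseteq[m]$. For $x\in\{\pm1\}^I$, let $F(x)$ be nonnegative functions on a $\sigma$-finite measure space, with $0<\int(\sum_xF(x))^a<\infty$. Put
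$$Z=\sum_xF(x)e^{\sqrt\eta\,\xi\cdot x},\qquad Y(\eta)=\mathbb E_\xi\!\int Z^a.$$
Let $\mathbb E_\eta$ denote expectation with density $Z^a/Y(\eta)$. Let $\mu$ be the random law on $\{\pm1\}^I$ proportional to the summands of $Z$. Write $C$ for its covariance matrix, and set $\Delta=(\|C\|_F/m)^{1/2}$.

**Lemma 5.1 (tilted decorrelation).**

*(i) $0\le(\ln Y)'(\eta)\le2|I|$.*

*(ii) With $\eta_m=m^{-1/2}$, we have $\ \eta_m^{-1}\int_0^{\eta_m}\mathbb E_\eta[\Delta]\,d\eta\le m^{-1/8}$.*

*(iii) If $\mu_{i_1\dots i_q}$ denotes the law of $(x_{i_1},\dots,x_{i_q})$ under $\mu$, then*
$$m^{-q}\sum_{i_1,\dots,i_q\in I}\big\|\mu_{i_1\dots i_q}-\mu_{i_1}\otimes\dots\otimes\mu_{i_q}\big\|_1\le2^q\Delta.$$

The proof is in Appendix B.

### 5.3 The replacement step

**Lemma 5.2 (cutting one block).** *For fixed $\varepsilon,\mathcal L,L$ and $m\to\infty$, uniformly in $1\le t\le r$,*
$$-|B_t|\,\varepsilon-o(1)\le\frac1{\eta_m}\int_0^{\eta_m}\ln\frac{Y_{t-1}(\eta)}{Y_t(\eta)}\,d\eta\le\ln|\mathcal L|+o(1).$$

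The proof is in Appendix C. It shows that the rest of the system acts on the block through a single random type $\nu$. A whole block of $n$ bits contributes $e^{n\Psi(\nu)}$, and a cut block contributes the sum in (7).

Since (7) holds for every $\nu$ that can arise, we never have to show that $\nu$ concentrates. The loss $\ln|\mathcal L|$ is paid once per block, so long blocks make it negligible.

*Proof of Theorem 3.1.* Sum Lemma 5.2 over $t$. By Lemma 5.1(i), $|\ln Y_r(\eta)-\ln Y_r(0)|\le2\sqrt m$ for $\eta\le\eta_m$. With (9), this gives
$$\mathcal F(\pi^*)-\frac{\ln|\mathcal L|}{L}-o(1)\le\frac{\ln Y_r(0)}m\le\mathcal F(\pi^*)+\varepsilon+\frac{\ln|\mathcal L|}{L}+o(1).$$
The set $\mathcal L$ does not depend on $L$. Let $m\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. By (8) and (2), $f_m(\rho)/m\to\mathcal F(\pi^*)$. Lemma 4.2 and (5) give the formula and the claims about the maximizer.

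Given $O$, the bits that no observation reads are independent of each other and of the remaining bits. Their expected fraction tends to $e^{-k\gamma}$. If $A\ne\delta_0$, the Shannon entropy of $X$ given $O$ is therefore $\Omega(m)$. Arimoto's entropy of order below one is at least as large, so $\Phi(\rho)>0$. The last statement follows from (1). ∎

## 6 Evaluating the formula

Every trial type $\nu$ gives a lower bound on $\Phi(\rho)$, whether or not it is a fixed point. A finite search gives a matching upper bound.

Let $\mathcal M_J$ be the finite set of types of mass at most $2k\gamma$ that are supported on $\{j/(2J):0\le j\le J\}$ and whose atoms have masses in $J^{-2}\mathbb Z$.

**Proposition 6.1 (finite evaluation).** *Under the standing assumptions, there is a constant $c$, depending only on $k$ and $\gamma$, such that*
$$0\le\Phi(\rho)-\max_{\nu\in\mathcal M_J}\mathcal P_\rho(\nu)\le c\,J^{-1/2}.$$

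*Proof.* For a signed measure $\sigma$, put $\|\sigma\|=\sup_p|g(\delta_p\sigma)|$. For $\tau\in\mathcal M$, both $|g(\tau\sigma)|$ and $\|\tau\sigma\|$ are at most $|\tau|\,\|\sigma\|$. Telescoping powers gives $\|e^\nu-e^{\nu'}\|\le e^{2k\gamma}\|\nu-\nu'\|$ for masses at most $2k\gamma$.

By (3) and (4), messages from normalized types have mass at most $2$. So $\Xi$ is $2k$-Lipschitz on normalized types. Since $g(Ae^\nu)\ge1$ and $\Xi\ge2^{-k}$, the functional $\mathcal P_\rho$ is Lipschitz on $\{|\nu|\le2k\gamma\}$, with a constant depending only on $k$ and $\gamma$.

The value $g(\delta_q\delta_p)$ is uniformly Lipschitz in $(p^{1/a},\bar p^{1/a})$. Hence $\|\delta_p-\delta_{p'}\|=O(|p-p'|^{1/2})$. Moving $\nu^*$ to the grid and rounding its masses down therefore changes it by $O(J^{-1/2})$. ∎

**Remark 6.2 (the classical exponent).** For $\rho=1$ we have $\kappa=\delta_*+\delta_0$. A type $\pi\in\mathcal C$ then enters only through $\theta=\hat\pi(0)=1-|\pi|$, and scaled erasure channels attain every $\theta\in[0,\frac12]$. So
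$$\Phi(1)=\max_{0\le\theta\le1/2}\Big\{h(\theta)+\theta\ln\hat A(0)+\gamma\ln\mathbb E\!\int\!\sqrt{W(y|z)W(y|z')}\,dy\Big\},\tag{10}$$
where $z$ is uniform and $z'$ flips each bit of $z$ independently with probability $\theta$. This agrees with the elementary sum over pairs of keys. For $\rho=\frac12$, the law $P_\pi$ takes the place of the distance $\theta$ between two keys.

## 7 Cryptographic applications

**(A) Filter permutators.** The stream cipher FiLIP [14] produces each output bit by selecting key bits, whitening them, and applying a fixed filter. The selection and whitening are public and pseudorandom. Idealize them as random and keep the filter size fixed. Any leakage that depends only on the current filter input and on fresh noise is then a channel $W$. This includes the keystream bit together with noisy Hamming weights of the filter's internal values.

Requiring the $k$ indices to be distinct does not change $\Phi$. The number of observations with a repeated index is binomial with bounded mean. By (3), redrawing one of them changes $\mathbb E\int Z^a$ by a factor of at most $2^k$.

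Theorem 3.1 thus gives the classical and quantum query exponents for the exact posterior of this idealized attack.

**(B) Dependence can make the exponent arbitrarily large.** Suppose there is no advice and $W$ outputs the parity of its $k$ inputs, flipped with probability $q\in(0,\frac12)$. Let
$$E_0(\rho)=\rho\ln2-\ln g(\delta_q)=\rho\,\big[\ln2-H_{1/(1+\rho)}(q)\big]$$
be Gallager's function [9]. Strict monotonicity of Rényi entropy gives $E_0(1)<2E_0(\frac12)$.

**Corollary 7.1 (unbounded exponent).** *In this model,*
$$\lim_{k\to\infty}\Phi(\rho)=\max\{0,\ \rho\ln2-\gamma E_0(\rho)\}.$$
*If $E_0(1)<(\ln2)/\gamma\le2E_0(\frac12)$, then $\Phi(1)\ge\ln2-\gamma E_0(1)>0$ for every $k$, while $s\to\infty$ as $k\to\infty$.*

*In contrast, every sequence of product distributions on $m$ bits with $f_m(1)/m\to\varphi>0$ has $\limsup f_m(1)/f_m(\frac12)=O(\varphi^{-1/3})$, with an absolute constant.*

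*Proof.* The types $\delta_0$ and $2^{-\rho}\delta_{1/2}$ give $\mathcal F=0$ and $\mathcal F=\rho\ln2-\gamma E_0(\rho)$. This proves the lower bounds.

For $\pi\in\mathcal C$, let $u=(\ell_+-\ell_-)/(\ell_++\ell_-)$, distributed under the probability density $\frac12(\ell_++\ell_-)^a$. Then $\Xi(\pi)=\mathbb E\,\zeta(u_1\cdots u_k)$ for independent copies $u_l$, where
$$\zeta(u)=\sum_\pm\Big(\tfrac{1\pm u}2\,\bar q^{1/a}+\tfrac{1\mp u}2\,q^{1/a}\Big)^a.$$
The function $\zeta$ is even and convex, with $\zeta(0)=e^{-E_0(\rho)}$ and $\zeta(1)=1$. Hence $\Xi(\pi)\le e^{-E_0(\rho)}+(\mathbb E|u|)^k$.

Suppose first that $\mathbb E|u|\le1-k^{-1/2}$. Equation (6) at $\nu=0$ gives $\mathcal H(\pi)\le\rho\ln2$. Therefore
$$\mathcal F(\pi)\le\rho\ln2+\gamma\ln\big(e^{-E_0(\rho)}+e^{-\sqrt k}\big).$$
Otherwise,
$$|\pi|\ge\mathbb E\big(\tfrac{1+|u|}2\big)^a\ge\mathbb E|u|>1-k^{-1/2}.$$
Now $P_\pi(\{*\})=|\pi|$ and $\kappa(\mathbb R)\le1$. The log-sum inequality gives $\mathcal F(\pi)\le\mathcal H(\pi)\le h(k^{-1/2})$ for $k\ge4$. The two cases prove the limit, and the claim about $s$ follows.

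For one bit with $p\le\frac12$, we have $H_{1/2}(p)=\Theta(p^{1/2})$ and $H_{2/3}(p)=\Theta(p^{2/3})$. So $H_{2/3}\ge c\,H_{1/2}^{4/3}$ for an absolute $c>0$. By Jensen's inequality the same holds for the averages over the bits. Arıkan's inequality gives the last claim. ∎

The limit in the corollary is the familiar random-coding expression. For a concrete case, take $q=0.05$ and $\gamma=7/4$. For every $k$, the classical cost is at least $2^{0.16m}$ for large $m$. For any $\varepsilon>0$ and large enough fixed $k$, the quantum cost is at most $2^{\varepsilon m}$ for large $m$. An i.i.d. Bernoulli model with the limiting classical exponent would predict $s\approx3.6$.

**(C) Dependence can also leave no surplus.** Take noiseless parities with $k\ge2$, $\gamma\le\frac12$ and no advice. Put $x=1-2\theta$. The expression in (10) is
$$h(\theta)+\gamma\ln\tfrac{1+x^k}2\le(1-\gamma)\ln2-\tfrac{x^2}2+\gamma x^2,$$
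with equality at $x=0$. So $\Phi(1)=(1-\gamma)\ln2$. The trial type $\nu=0$ gives $\Phi(\frac12)\ge\frac12\Phi(1)$, and hence $s=2$. An i.i.d. Bernoulli model with the same classical exponent has $s>2$.

A product model fitted to the classical cost can therefore err in either direction, and it can underestimate $s$ by an unbounded factor.

## 8 Conclusion

Under random local leakage with positive advice, the classical and quantum guessing exponents are given by one variational formula, for every leakage channel. The formula shows that dependence between key bits can change the speedup substantially, even when the classical cost is held fixed.

The result is asymptotic and counts predicate queries only. It gives neither a finite-size certificate nor an efficient way to list keys in posterior order. It does not cover fixed wiring, as in Keccak or AES, or non-binary variables. Non-positive advice, such as one noisy cold-boot read of every bit, also remains open, because $\hat A\kappa$ is then a signed measure.

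## A Proof of the positive-kernel lemma

For $a=2$, expanding the square gives $g(\sigma)=|\sigma|+\hat\sigma(0)$. So $\kappa=\delta_*+\delta_0$.

Let $1<a<2$. By scaling, there is a constant $c_a>0$ such that
$$u^a=c_a\int_0^\infty(e^{-tu}-1+tu)\,t^{-1-a}\,dt\qquad(u\ge0).$$
Subtracting the formulas for $u$ and $v$ from the one for $u+v$ gives
$$(u+v)^a-u^a-v^a=c_a\int_0^\infty(1-e^{-tu})(1-e^{-tv})\,t^{-1-a}\,dt.$$
Put $\phi(\tau)=(1-e^{-e^\tau})e^{-a\tau/2}$, which decays exponentially at both ends. For $u,v>0$, the substitution $t=e^\tau$ turns the right side into
$$(uv)^{a/2}R\big(\ln(u/v)\big),\qquad R(x)=c_a\int\phi(\tau+x)\phi(\tau)\,d\tau.$$
The function $R$ is an autocorrelation. By Plancherel's theorem,
$$R(x)=2\int e^{ia\omega x}\,\kappa(d\omega),$$
where the density of $\kappa$ at $\omega$ is proportional to $\big|\int\phi(\tau)e^{-ia\omega\tau}d\tau\big|^2$. Setting $u=v=1$ gives $\kappa(\mathbb R)=2^\rho-1$. Now substitute $(u,v)=(\ell_+,\ell_-)$, integrate and halve. This yields $g(\sigma)=|\sigma|+\int_{\mathbb R}\hat\sigma\,d\kappa$.

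For uniqueness, the Fourier transform of $\phi$ is analytic and not identically zero. So $\kappa$ has positive density almost everywhere. If $\hat\sigma=\hat\tau$ holds $\kappa$-almost everywhere, it therefore holds on all of $\mathbb R$ by continuity. Uniqueness of cosine transforms gives $\sigma=\tau$ on $(0,\frac12]$. Equality of the masses settles the atom at $0$. ∎

## B Proof of the decorrelation lemma

Regard $Z=\sum_xF(x)e^{v\cdot x}$ as a function of $v\in\mathbb R^I$. Let $u$ be the mean of $x$ under $\mu$, and put $Q=\|u\|_2^2\in[0,|I|]$. Since $x_j^2=1$,
$$\partial_jZ^a=a\,u_jZ^a,\qquad\partial_ju_i=C_{ij},\qquad\partial_jC_{ij}=-2u_jC_{ij}.$$
Writing $\nabla^2$ for the Laplacian, we obtain
$$\nabla^2Z^a=a(|I|+\rho Q)Z^a,\qquad\nabla Q=2Cu,\qquad\nabla^2Q=2\|C\|_F^2-4u^{\mathsf T}Cu.$$

We use the heat equation $\frac d{d\eta}\mathbb E\,\psi(\sqrt\eta\,\xi)=\frac12\mathbb E\,(\nabla^2\psi)(\sqrt\eta\,\xi)$. It may be applied under the outer integral, because the functions involved and their derivatives are bounded by multiples of $(\sum_xF(x))^ae^{a\|v\|_1}$.

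*Part (i).* Taking $\psi=Z^a$ gives
$$(\ln Y)'=\tfrac a2\big(|I|+\rho\,\mathbb E_\eta Q\big)\in[0,2|I|].$$

*Part (ii).* Taking $\psi=Z^aQ$ and using the quotient rule gives
$$\frac d{d\eta}\mathbb E_\eta Q=\frac{a\rho}2\operatorname{Var}_\eta(Q)+2\rho\,\mathbb E_\eta[u^{\mathsf T}Cu]+\mathbb E_\eta\|C\|_F^2.$$
All three terms are nonnegative, and $0\le Q\le m$. Hence $\int_0^\infty\mathbb E_\eta\|C\|_F^2\,d\eta\le m$. The average of $\mathbb E_\eta\Delta^4$ over $[0,\eta_m]$ is therefore at most $1/(m\eta_m)=m^{-1/2}$. Jensen's inequality gives (ii).

*Part (iii).* For an event $E$, let $c_j=\operatorname{Cov}_\mu(\mathbf 1_E,x_j)$. Then
$$\|c\|_2^2=\operatorname{Cov}_\mu(\mathbf 1_E,c\cdot x)\le(c^{\mathsf T}Cc)^{1/2}\le\|c\|_2\|C\|_F^{1/2}.$$
So $m^{-1}\sum_j|c_j|\le\Delta$. Moreover,
$$\|\mu_{i_1\dots i_lj}-\mu_{i_1\dots i_l}\otimes\mu_j\|_1=\sum_E|\operatorname{Cov}_\mu(\mathbf 1_E,x_j)|,$$
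where $E$ runs over the $2^l$ events that fix $(x_{i_1},\dots,x_{i_l})$. Split off one index at a time and use $\sum_{l<q}2^l\le2^q$. ∎

## C Proof of the replacement lemma

Put $B=B_t$, $n=|B|$ and $\lambda=k\gamma n$. Let $Y^{\mathrm c}=Y_{t-1}(\eta)$, in which $B$ is cut. Let $Y^{\mathrm w}$ be $Y_t(\eta)$ with the Gaussian factors on $B$ removed. By Lemma 5.1(i) with $I=B$, this removal changes the logarithm by at most $2L\eta_m$. We compare $Y^{\mathrm c}$ with $Y^{\mathrm w}$, writing $\bullet$ for either superscript.

Constants may depend on $k,\gamma,\mathcal L,L$, but not on $m,t,\eta$. They depend on the truncation parameter $D$ below only where this is indicated.

**Step 1: a common base.** Call an observation *inner* if one of its indices lies in $B$, and *outer* otherwise. The number of inner observations has a binomial law $b_m$, with
$$b_m(d)\le\frac{\lambda^d}{d!},\qquad b_m(d)\to b(d):=e^{-\lambda}\frac{\lambda^d}{d!}.$$

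Fix an integer $D$. The *base system* omits $B$ and has $M-D$ outer observations. Its other blocks are as in system $t$, including the sum over their labels. Let $Y^\circ$ be its total weight. After summing out the private variables, it has the form of Lemma 5.1 with $I=B_1\cup\dots\cup B_{t-1}$. From now on, $\mathbb E_\eta$, $\mu$ and $\Delta$ refer to the base.

Adding $B$ with no observations multiplies the weight by
$$K^{\mathrm w}=g(A)^n\qquad\text{or}\qquad K^{\mathrm c}=\sum_{\pi'\in\mathcal L}e^{n\mathcal H(\pi')}.$$
Adding an observation multiplies it by a factor in $[2^{-k},1]$. Indeed, each new private variable contributes $1$ because labels are normalized, and then (3) applies.

For $d\le D$, the weight conditional on $d$ inner observations is $Y^\circ\,\mathbb E_\eta[R^\bullet_d]$. Here $R_d^\bullet$ is the factor gained by adding $B$, together with $D-d$ outer and $d$ inner observations, to a fixed realization of the base. It is integrated over all the new data. We have
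$$2^{-kD}K^\bullet\le R_d^\bullet\le K^\bullet.$$
For $d>D$, the conditional weight is at most $2^{k(d-D)}K^\bullet Y^\circ$. Comparing this tail with the term $d=0$ gives
$$\ln Y^\bullet=\ln Y^\circ+\ln\mathbb E_\eta\sum_{d\le D}b_m(d)R_d^\bullet+O(\tau_D),\qquad
\tau_D=\sum_{d>D}\frac{(2^kk\gamma L)^d}{d!}.\tag{11}$$

**Step 2: independent slots.** Fix the indices and signs of the new observations and, in the cut case, the label of $B$. The factor gained depends on $\mu$ only through the joint law $\mu'$ of the values read by the at most $kD$ new slots with indices in $I$.

This factor has the form $\big\|\sum_x\mu'(x)F_x\big\|_{L^a}^a$, with the norm taken over the new outputs and weights. By (3), $\|F_x\|_{L^a}^a\le2^L$ for every $x$. So the factor is $2^{L+1}$-Lipschitz in $\mu'$ for the $\ell_1$ norm. By Lemma 5.1(iii), replacing $\mu'$ by the product of its marginals changes $R_d^\bullet$ by $O_D(\Delta)$. At a further cost of $O_D(1/m)$, we may assume that each inner observation has exactly one slot in $B$.

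After these changes, every new slot outside $B$ reads an independent variable whose weight has type
$$\pi=\frac1{m-n}\Big(\sum_{i\in I}\pi^{(i)}+\sum_{j>t}|B_j|\,\pi_j\Big).$$
Here $\pi^{(i)}$ is the type of the weight $z\mapsto2^{1/a}\mu_i(wz)$, with $w$ the uniform sign of the slot. The type $\pi$ is normalized. It depends on the realization of the base and need not be positive.

An outer observation now contributes $\Xi(\pi)$. An inner observation sends a message of type $\mathsf m=\mathsf m(\pi)$ to a uniform index of $B$. So $R_d^\bullet=\tilde R_d^\bullet+O_D(\Delta+1/m)$, where
$$\tilde R_d^{\mathrm w}=\Xi(\pi)^{D-d}\ \mathbb E\prod_{i\in B}g(A\,\mathsf m^{d_i}),\qquad
\tilde R_d^{\mathrm c}=\Xi(\pi)^{D-d}\sum_{\pi'\in\mathcal L}e^{n\mathcal H(\pi')}g(\pi'\mathsf m)^d,$$
and $(d_i)_{i\in B}$ is uniform multinomial with total $d$.

These formulas make sense for every $d$. By (3) they satisfy the same bounds as before: $\tilde R_0^\bullet\ge2^{-kD}K^\bullet$, and $\tilde R_d^\bullet\le2^{k(d-D)}K^\bullet$ for $d>D$.

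**Step 3: summing over $d$.** The truncated sums in (11), with either $R$ or $\tilde R$, are bounded below by a positive constant depending on $D$. Additive errors therefore pass to their logarithms. Replace $R$ by $\tilde R$ and $b_m$ by $b$, and then restore the tail. This gives
$$\ln Y^\bullet=\ln Y^\circ+\ln\mathbb E_\eta\sum_{d\ge0}b(d)\tilde R_d^\bullet+O(\tau_D)+O_D\big(\mathbb E_\eta\Delta+o(1)\big).\tag{12}$$

With $\nu=\mathsf N(\pi)=k\gamma\,\mathsf m/\Xi(\pi)$, the two Poisson sums are
$$\sum_db(d)\tilde R_d^{\mathrm w}=\Xi(\pi)^De^{-\lambda}\,e^{n\Psi(\nu)},$$
$$\sum_db(d)\tilde R_d^{\mathrm c}=\Xi(\pi)^De^{-\lambda}\sum_{\pi'\in\mathcal L}e^{n[\mathcal H(\pi')+g(\pi'\nu)]}.$$
By (5) and (7), the ratio of the second sum to the first lies in $[e^{-n\varepsilon},|\mathcal L|]$ for every realization of the base. The same is true of the ratio of their $\mathbb E_\eta$-averages.

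Subtract the two instances of (12) and average over $\eta\in[0,\eta_m]$. By Lemma 5.1(ii), the total error is $O(\tau_D)+O_D(m^{-1/8}+o(1))$, uniformly in $t$. Let $m\to\infty$ and then $D\to\infty$. Since $\tau_D\to0$, the lemma follows. ∎
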